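# ONLINE FRACTIONAL MULTIPLE KNAPSACK AND PACKING WITH PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online algorithm that fills one knapsack with divisible items, and is told the smallest unit value in the offline optimum, can be $(1+\min\{1,\hat\omega\})$-competitive and no better. Here $\hat\omega$ is the weight of the items at that critical value. We extend this theorem to any number $m$ of knapsacks, with assignment restrictions and knapsack-dependent values of unbounded range. Given one critical value per knapsack, our algorithm is $(H_m+\hat\omega)$-competitive without knowing $\hat\omega$, where $H_m$ is the $m$th harmonic number. This is optimal for every $m$ and every $\hat\omega\le1$. For unrestricted $\hat\omega$, the optimal ratio is $H_m+1+\Theta(1/\log m)$. We also give nearly matching bounds for interval and untrusted predictions. Finally, for arbitrary packing programs with $m$ resources whose dual prices are predicted within a factor $\rho$, we show that the optimal ratio is $H_m+\ln H_m+\ln\rho$ up to an additive constant.

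## 1 INTRODUCTION

In the online fractional knapsack problem (OFKP), divisible items arrive one at a time, and an algorithm irrevocably decides how much of each to pack. Many applications have several knapsacks, such as servers or charging slots, and each item can use only some of them (Sun et al., 2020). Without predictions, a bounded competitive ratio requires a bounded range of unit values.

Learning-augmented algorithms (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018) can remove this requirement. The paper *Online Fractional Knapsack with Predictions* (Anonymous, n.d.) predicts the *critical value*, the smallest unit value packed by the optimum. Its main theorem gives the optimal ratio $1+\hat\omega$ when unit values are distinct and weights are at most 1. Daneshvaramoli et al. (2025) obtain $1+\min\{1,\hat\omega\}$ without distinctness, and show that $2+\ln\rho$ is optimal for an interval prediction of relative width $\rho$. To our knowledge these are the best results for this prediction model, and all of them concern one knapsack (see Appendix A.1).

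The single-knapsack ratios cannot be lowered, so we strengthen the theorem by removing the restriction to one knapsack. The critical values then become a vector of prices. Sun et al. (2020) observe that optimal dual prices would decouple the problem across items. However, prices do not say how to break ties between knapsacks, and we determine what this costs. With $c_0=H_m+1+\ln\rho$, our results are as follows.

| Setting | Known ($m=1$) | Our upper bound | Our lower bound |
|---|---|---|---|
| Perfect prediction, $\hat\omega\le1$ | $1+\hat\omega$ | $H_m+\hat\omega$ (Thm. 3.4) | $H_m+\hat\omega$ (Thm. 3.1) |
| Perfect prediction, any $\hat\omega$ | $2$ | $H_m+1+1/H_m$ (Thm. 4.1) | $H_m+1+\Omega(1/H_m)$ (Thm. 3.2) |
| Interval prediction | $2+\ln\rho$ | $c_0+1/(c_0-1)$ (Thm. 4.1) | $c_0$ (Thm. 4.1) |
| General packing | – | $H_m+\ln H_m+\ln\rho+5$ (Thm. 5.2) | $H_m+\ln H_m+\ln\rho-9$ (Thm. 5.1) |

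Our algorithms split each value into a surplus, which belongs to the item, and a price, which belongs to the knapsack. Load balancing collects the surplus, and a threshold rule that may use an item several times collects the prices. One invariant merges these two virtual packings into a feasible one and extends the "prebuying" idea of Anonymous (n.d.). For general packing, a recursive adversary shows that the additional $\ln H_m$ term is unavoidable.

## 2 PROBLEM FORMULATION, PRELIMINARIES, AND PREDICTION MODEL

### 2.1 ONLINE FRACTIONAL MULTIPLE KNAPSACK PROBLEM

There are $m$ knapsacks of capacity 1. Item $i$ reveals a weight $w_i>0$, a set $N_i$ of eligible knapsacks, and unit values $v_{ij}\ge0$ for $j\in N_i$. The algorithm then fixes amounts $x_{ij}\ge 0$ for $j\in N_i$. The offline problem is
$$\max\sum_{i,j}v_{ij}x_{ij}\quad\text{s.t.}\quad \sum_jx_{ij}\le w_i\ \ \forall i,\qquad\sum_ix_{ij}\le1\ \ \forall j. \tag{1}$$
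An algorithm is $c$-competitive if $c\cdot\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}$ on every instance under consideration. We write $H_k=1+\frac12+\dots+\frac1k$ and $a^+=\max\{a,0\}$. All our algorithms are deterministic, and all our lower bounds hold for randomized algorithms.

### 2.2 PRIOR RESULTS: ALGORITHMS WITHOUT PREDICTION

*Threshold algorithms.* For unit values in $[L,U]$, pricing capacity exponentially in the current load gives the optimal ratio $1+\ln(U/L)$ for one knapsack (Zhou et al., 2008). The same approach is within an additive 1 of optimal for several knapsacks (Sun et al., 2020).

*Water-filling.* Given a weight and a set $S_i$ of knapsacks, water-filling pours the weight continuously into the least loaded members of $S_i$, ignoring capacities. The next bound is standard (cf. Azar et al., 1995; Banerjee et al., 2026). Appendix A.3.1 has a proof for completeness.

**Lemma 2.1.** *If all items can be packed in full into unit knapsacks within their sets $S_i$, then water-filling keeps every load at most $H_m$.*

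### 2.3 PREDICTION MODEL

For prices $p\in\mathbb R^m_{\ge0}$, the *surplus* and *tight set* of item $i$ are
$$\sigma_i(p)=\max_{j\in N_i}(v_{ij}-p_j)^+,\qquad T_i=\{j\in N_i: v_{ij}-p_j=\sigma_i(p)\}.$$

**Definition 2.2** (Critical vector and critical weight). *A vector $p$ is critical if some optimal solution $x^*$ places each item $i$ only in $T_i$ and packs every item of positive surplus in full. An item is critical if $p$ leaves its profit undetermined, meaning that the set $\{v_{ij}:j\in T_i\}$, with $0$ added when $\sigma_i(p)=0$, has at least two elements. The critical weight is*
$$\hat\omega=\max_j\sum_{i\text{ critical}:\ j\in T_i}w_i .$$

Every optimal dual price vector of (1) is critical, by complementary slackness. For $m=1$, the smallest value $\hat v>0$ in the optimum is critical, and $\hat\omega$ is the total weight at value $\hat v$, as in the earlier work.

**Prediction Model I** (Perfect). *The algorithm receives a critical vector $p$. It does not receive $\hat\omega$.*

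**Prediction Model II** (Interval). *The algorithm receives vectors $\ell\le u\le\rho\ell$ such that $\ell\le p\le u$ for some critical $p$.*

**Prediction Model III** (Untrusted). *The prediction may be wrong, and all unit values lie in a known range $[L,U]$. Consistency is the ratio under correct predictions, and robustness is the ratio under arbitrary ones.*

## 3 ALGORITHMS WITH PERFECT PREDICTION

### 3.1 LOWER BOUND RESULTS

**Theorem 3.1.** *For every $m\ge1$ and $\hat\omega\ge0$, no algorithm with a perfect prediction has ratio below $H_m+\min\{1,\hat\omega\}$ on instances of critical weight $\hat\omega$, even if it knows $\hat\omega$.*

The single-knapsack case suggests that the ratio stops growing at $H_m+1$. For large $m$ this is false.

**Theorem 3.2.** *Let $k=\lfloor m/(6H_m+12)\rfloor$. Over all instances, no algorithm with a perfect prediction has ratio below $H_m+1+k/(6m)$.*

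*Proof Sketch of Theorems 3.1 and 3.2.* Critical items first force a $c$-competitive algorithm to average load $\min\{1,\hat\omega\}/c$. Ever more valuable items on nested sets then add $H_m/c$ to one knapsack. For Theorem 3.2, the adversary also makes the initial loads uneven. The full proofs are in Appendices A.3.2 and A.3.3. □

### 3.2 PERFECT-PREDICTION-BASED ALGORITHMS

**TA-$\mu$:** *A threshold subroutine that reuses items.* Algorithm 1 applies the pseudo-utility rule of Sun et al. (2020) to a relaxed problem. Each item may be used up to $\mu$ times in total, but at most once per knapsack. We require $\mu>1$ or $\mu=m=1$, and set
$$\kappa=1\ \text{ if }\mu\ge m,\qquad \kappa=1-1/\mu\ \text{ otherwise}.$$
Item $i$ comes with a set $S_i$ and values $r_{ij}\in[\ell_j,\rho\ell_j]$ for $j\in S_i$. Knapsacks with $\ell_j=0$ carry no value here and are skipped.

---
**Algorithm 1** TA-$\mu$

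1. Set $g_j=0$ and $\phi_j(g)=\kappa\ell_j\max\{1,e^{g-1}\}$ for all $j$.
2. When item $i$ arrives, choose $(g_{ij})_{j\in S_i}$ with $0\le g_{ij}\le w_i$ and $\sum_jg_{ij}\le\mu w_i$ to maximize
$$\sum_{j\in S_i}\Big(r_{ij}g_{ij}-\int_{g_j}^{g_j+g_{ij}}\phi_j\Big).$$
Break ties toward the largest total weight, and add $g_{ij}$ to $g_j$.
---

**Lemma 3.3.** *TA-$\mu$ keeps $g_j\le1+\ln(\rho/\kappa)$. Moreover, $\sum r_{ij}g_{ij}\ge\sum r_{ij}x_{ij}$ for every feasible packing $x$ supported on the sets $S_i$.*

The proof is in Appendix A.3.4.

**PPA-m:** *A prebuying algorithm for $m$ knapsacks.* Algorithm 2 maintains virtual loads $g_j$ from TA-$\mu$ and $h_j$ from water-filling. It keeps the real load of knapsack $j$ equal to
$$z_j=\frac{g_j+h_j}{H_m+g_j}. \tag{2}$$

---
**Algorithm 2** PPA-m

1. **Input:** $p$. Start TA-$\mu$ with $\mu=H_m$, $\ell=p$, $\rho=1$. Set $h=0$. For each arriving item $i$, perform steps 2 and 3.
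2. If $i$ is critical, pass it to TA-$\mu$ with $S_i=T_i$ and $r_{ij}=p_j$. Pack enough of it into each knapsack to restore (2). Let $a_i$ be the total packed in this step ($a_i=0$ for noncritical items).
3. If $\sigma_i(p)>0$, water-fill weight $w_i'=(w_i-H_ma_i)^+$ over $T_i$ with respect to the loads $h$. Pack enough of the item to restore (2) again.
---

**Theorem 3.4.** *Given a perfect prediction, PPA-m is $(H_m+\min\{\hat\omega,\theta_m\})$-competitive, where $\theta_1=1$ and $\theta_m=1+\ln\frac{H_m}{H_m-1}$ for $m\ge2$. In particular, for every $m$ it attains the optimal ratio $H_m+\hat\omega$ simultaneously for all $\hat\omega\le1$.*

*Proof Sketch of Theorem 3.4.* Lemma 2.1 gives $h_j\le H_m$, so (2) never exceeds 1. The denominator of (2) never exceeds the claimed ratio. Weight bought early, while $g_j$ was small, is therefore credited against critical items that arrive later. The full proof is in Appendix A.3.5. □

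For $m=1$, this is the theorem of Anonymous (n.d.), in the stronger form due to Daneshvaramoli et al. (2025). Since $\theta_m\le1+1/(H_m-1)$, Theorems 3.2 and 3.4 show that the optimal ratio over all instances is $H_m+1+\Theta(1/\log m)$ as $m\to\infty$.

## 4 ALGORITHMS WITH INTERVAL AND UNTRUSTED PREDICTION

### 4.1 INTERVAL PREDICTION

**IPA-m:** *An interval-prediction algorithm for $m$ knapsacks.* The tight sets are now unknown. Algorithm 3 subtracts the surplus that is certain, namely $\sigma_i(u)$. On every pair $(i,j)$ used by the optimum, the remaining value lies in $[\ell_j,u_j]$.

---
**Algorithm 3** IPA-m

1. **Input:** $\ell,u,\rho$. Start TA-$\mu$ with $\mu=c_0=H_m+1+\ln\rho$, and let $c=c_0+\ln(1/\kappa)$. For each arriving item $i$, perform steps 2–4.
2. Set $r_{ij}=v_{ij}-\sigma_i(u)$ and $S_i=\{j\in N_i:r_{ij}\ge\ell_j\}$. Obtain $g_{ij}$ from TA-$\mu$.
3. If $\sigma_i(u)>0$, water-fill weight $(w_i-\sum_jg_{ij})^+$ over $S_i$, obtaining $h_{ij}$. Otherwise set $h_{ij}=0$.
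4. Pack $x_{ij}=(g_{ij}+h_{ij})/c$.
---

**Theorem 4.1.** *With interval predictions of width $\rho$, no algorithm has ratio below $c_0=H_m+1+\ln\rho$. IPA-m attains $c_0$ whenever $m\le c_0$, which always holds for $m\le2$. Otherwise its ratio is at most $c_0+\ln\frac{c_0}{c_0-1}\le c_0+\frac1{c_0-1}$.*

The proof is in Appendix A.3.6.

### 4.2 UNTRUSTED PREDICTION

We mix IPA-m with a prediction-free algorithm, as Anonymous (n.d.) does for one knapsack.

**Theorem 4.2.** *Let $c$ be the ratio of IPA-m. For every $\gamma\in(0,1)$, there is a $(c/\gamma)$-consistent and $\frac{2+\ln(U/L)}{1-\gamma}$-robust algorithm. Conversely, fix $m$ and $\gamma$. Every $((H_m+1)/\gamma)$-consistent algorithm with point predictions has robustness at least $(1-o(1))\frac{\ln(U/L)}{1-\gamma}$ as $U/L\to\infty$.*

The proof is in Appendix A.3.7.

## 5 ALGORITHMS FOR GENERAL PACKING

Now there are $m$ resources of capacity 1, and item $i$ has a finite menu of options. Option $o$ has value $v_{io}\ge0$ and consumption vector $a_{io}\in\mathbb R_{\ge0}^m$. The algorithm chooses $x_{io}\ge0$ with $\sum_ox_{io}\le1$, subject to $\sum_{i,o}a_{io}x_{io}\le\mathbf 1$. This covers unequal capacities, knapsack-dependent weights, and multidimensional knapsack.

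The surplus is $\sigma_i(p)=\max_o(v_{io}-p\cdot a_{io})^+$. An optimal dual vector minimizes $\|p\|_1+\sum_i\sigma_i(p)$ over $p\ge0$. In this section, the algorithm receives $\ell,u\ge0$ with $\|u\|_1\le\rho\|\ell\|_1$ and $\ell\le p\le u$ for some *optimal dual* $p$. Perfect prediction is the case $\rho=1$.

### 5.1 LOWER BOUND RESULTS

**Theorem 5.1.** *For all $m\ge1$ and $\rho\ge1$, no algorithm for general packing has ratio below $H_m+\ln H_m+\ln\rho-9$.*

*Proof Sketch of Theorem 5.1.* The adversary raises its offers on a set of live resources. An algorithm that keeps up with the offers accumulates $\ln H_m$ extra load. If it falls behind, the adversary shrinks the live set, which makes the shortfall more expensive to repair, and recurses. The full proof is in Appendix A.3.8. □

### 5.2 A MATCHING ALGORITHM

**GPA:** *A general packing algorithm.* If $\ell\ne0$, rescale values so that $\|\ell\|_1=1$. Let
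$$\beta=1/H_m,\qquad \zeta_1=(1+\beta)\ln\big(m(H_m+1)\big),\qquad \zeta_2=\zeta_1+\ln(3\rho),$$
$$\phi(z)=\begin{cases}\frac12e^{(z-\zeta_1)/(1+\beta)}&z\le\zeta_1,\\ \frac12e^{z-\zeta_1}&\zeta_1\le z\le\zeta_2,\\ \frac32\rho&z\ge\zeta_2,\end{cases}\qquad\Phi(z)=\int_0^z\phi .$$

---
**Algorithm 4** GPA

1. Set $V=0$, $z=0$, and $c=H_m+\ln H_m+\ln\rho+5$. For each arriving item $i$, perform steps 2–4.
2. Add a null option with zero value and consumption. Set $r_{io}=v_{io}-\sigma_i(u)$, and discard the options with $r_{io}<0$.
3. Choose $y_i\ge0$ on the remaining options, with $1\le\sum_oy_{io}\le2$, to maximize
$$W=\min\{V,\rho\}-\sum_j\Phi(z_j)$$
after the updates $V\leftarrow V+\sum_or_{io}y_{io}$ and $z\leftarrow z+\sum_oa_{io}y_{io}$.
4. Output $x_i=y_i/c$.
---

**Theorem 5.2.** *GPA is $(H_m+\ln H_m+\ln\rho+5)$-competitive.*

*Proof Sketch of Theorem 5.2.* Taking one copy of each item collects the surplus. If the final prices are low, the second copy collects the rest of the optimum. If they are high, the slow initial growth of $\phi$ has already paid for it. The full proof is in Appendix A.3.9. □

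## 6 CONCLUSION

The single-knapsack ratio $1+\hat\omega$ is the first case of the optimal ratio $H_m+\hat\omega$, valid for $\hat\omega\le1$. General packing costs a further $\ln H_m\pm O(1)$. We have not determined the exact dependence on $\hat\omega>1$ for $m\ge2$, or the additive constant for general packing.

## A APPENDIX

### A.1 RELATED WORK

**Knapsack and packing with predictions.** Critical-value predictions, prebuying, and the mixing rule come from Anonymous (n.d.) and Daneshvaramoli et al. (2025). For $m=1$, invariant (2) reproduces the latter's algorithm PP-a. Other models predict value frequencies (Im et al., 2021), primal decisions (Thang & Dürr, 2021; Grigorescu et al., 2024), item values in secretary problems (Beyhaghi et al., 2026), or load-balancing weights (Lattanzi et al., 2020). Our lower bounds concern price predictions and do not apply to those models.

**Allocation by prices.** Devanur & Hayes (2009) learn dual prices under random arrivals, and Coester et al. (2026) use dual predictions for minimization problems. Hsu et al. (2016) and Cohen-Addad et al. (2016) show that ties can prevent equilibrium prices from coordinating buyers. In our setting the algorithm itself breaks ties and rations items.

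**Techniques.** The nested-set adversary below is adapted from Azar et al. (1995), and the increasing-value adversary from El-Yaniv et al. (2001) and Zhou et al. (2008). Exponential resource prices, as used in GPA, are classical (Aspnes et al., 1997; Buchbinder & Naor, 2009).

### A.2 TOOLS FOR THE LOWER BOUNDS

Replacing every decision by its expectation turns a randomized algorithm into a feasible deterministic one with the same expected profit on every instance. We may therefore assume determinism and build instances adaptively.

For a $c$-competitive algorithm, *scaled* loads and profits are the real ones multiplied by $c$. Scaled loads are at most $c$, and the scaled profit is at least OPT whenever the prediction is correct. Let $Z(A)$ be the average scaled load on a set $A$.

**Squeeze.** Let $P$ bound all unit values so far, let $M$ be large, and declare a set $A$ live. In round $t=1,\dots,|A|$, release an item of weight 1 and unit value $PM^t$, eligible for exactly the live knapsacks. Then retire one live knapsack. These items fit simultaneously, since each can go to the knapsack retired in its round.

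Suppose the prediction is correct whenever the input stops after one of these items. In round $t$ the algorithm needs real profit at least $PM^t/c$, and other items supply at most $mPM^{t-1}$. So it packs at least $1/c-m/M$ of the new item. Retiring a least loaded knapsack never lowers the live average. Under this rule, the capacity of the last survivor gives
$$c\ge Z(A)+H_{|A|}(1-cm/M), \tag{3}$$
where $Z(A)$ is measured before the squeeze. Except in A.3.7, we let $M\to\infty$ and omit the error term.

**Ramp.** Let $t$ run through a geometric progression from $t_0$ to $t_1$. At level $t$, release for each knapsack an item of weight 1 and value $t$ that is eligible only there. Let $Z$ and $\Pi$ be the scaled load and profit, averaged over knapsacks.

Purchases at level $t$ leave $Z-\Pi/t$ unchanged. Moving to the next level $t'$ increases it by $(\Pi/t)(1-t/t')$. Hence, if $\Pi\ge\alpha t$ after every level, then
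$$Z-\Pi/t\ \text{ increases by at least }\ \alpha\ln(t_1/t_0)-o(1) \tag{4}$$
as the progression is refined. We omit this error term too.

### A.3 PROOFS

#### A.3.1 PROOF OF LEMMA 2.1

Sort the final loads as $h_1\ge\dots\ge h_m$, and let $\bar h_k$ be the average of the first $k$. Fix $k<m$. An item that raises some load strictly above $h_{k+1}$ leaves all of $S_i$ strictly above that level, so $S_i\subseteq\{1,\dots,k\}$. Such items weigh at most $k$ in total, so $\bar h_k-h_{k+1}\le1$. Equivalently, $\bar h_k-\bar h_{k+1}\le1/(k+1)$. Summing and using $\bar h_m\le1$ gives $h_1\le H_m$. □

#### A.3.2 PROOF OF THEOREM 3.1

Predict $p=\mathbf 1$. For each knapsack, release items of value 1 and total weight $\hat\omega$ that are eligible only there. The prediction is correct, so $Z([m])\ge\min\{1,\hat\omega\}$. Now squeeze all knapsacks with $P=1$.

We check that the prediction stays correct. Write the profit as $\sum_i(v_i-1)x_i+\sum_ix_i$, where $x_i$ is the packed amount of item $i$. Packing all squeeze items maximizes the first sum. Augmenting paths extend this packing to one of maximum total weight without reducing any $x_i$. The result is optimal and certifies that $\mathbf 1$ is critical.

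Squeeze items are not critical, so $\hat\omega$ is unchanged, and (3) gives the bound. □

#### A.3.3 PROOF OF THEOREM 3.2

By Theorem 3.1 we may assume $k\ge1$. We may also assume $c\le H_m+2$. Predict $\mathbf 1$, and release $2k$ items of weight and value 1, eligible everywhere. They create total scaled load at most $2kc\le m/3$. Thus the set $B$ of the $2k$ least loaded knapsacks has $Z(B)\le1/3$.

For each $j\notin B$, release an item of weight and value 1 eligible only for $j$. Now $\mathrm{OPT}=m$ and the prediction is correct, so the total scaled load is at least $m$. Define
$$\Psi=k\,Z(\text{live members of }B)+\sum_{j\notin B}Z(\{j\}).$$
At this point $\Psi\ge m-kZ(B)\ge m-k/3$.

Squeeze all knapsacks, but in each of the first $k$ rounds retire the least loaded live member of $B$. The prediction stays correct by the argument of A.3.2. In these rounds every live knapsack has coefficient at least $1/2$ in $\Psi$, and retirements do not decrease $\Psi$. After $k$ rounds, $\Psi\ge m+k/6$, and $\Psi$ equals the total scaled load of the $m-k$ survivors. Finishing the squeeze as usual gives
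$$c\ge\frac{m+k/6}{m-k}+H_{m-k}\ge H_m+1+\frac{k}{6(m-k)},$$
because $H_m-H_{m-k}\le k/(m-k)$. □

#### A.3.4 PROOF OF LEMMA 3.3

Let $q_{ij}$ be the price $\phi_j$ just after item $i$ is processed, and let $d_{ij}=r_{ij}-q_{ij}$. The optimality conditions of step 2 give a multiplier $\lambda_i\ge0$ with
$$g_{ij}>0\Rightarrow d_{ij}\ge\lambda_i,\qquad g_{ij}<w_i\Rightarrow d_{ij}\le\lambda_i,\qquad\lambda_i>0\Rightarrow\sum_jg_{ij}=\mu w_i .$$
The first condition shows that a load increases only up to price $\rho\ell_j$. This proves $g_j\le1+\ln(\rho/\kappa)$.

Put $\pi_{ij}=\mu\lambda_i+(d_{ij}-\lambda_i)^+$, so that $\pi_{ij}\ge d_{ij}$. The three conditions and $\sum_jx_{ij}\le w_i$ imply
$$\sum_jg_{ij}d_{ij}=\mu w_i\lambda_i+w_i\sum_j(d_{ij}-\lambda_i)^+\ge\sum_jx_{ij}\pi_{ij}.$$
Let $g_j$ now denote the final load. Since $\phi_j$ is nondecreasing, $\sum_ig_{ij}q_{ij}\ge\int_0^{g_j}\phi_j$. It therefore suffices to show, for each $j$, that
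$$\sum_ix_{ij}(r_{ij}-\pi_{ij})\le\int_0^{g_j}\phi_j. \tag{5}$$

**I.** Suppose $g_j\ge1$. Then $r_{ij}-\pi_{ij}\le q_{ij}\le\phi_j(g_j)=\int_0^{g_j}\phi_j$. Since $\sum_ix_{ij}\le1$, (5) follows.

**II.** Suppose $g_j<1$. Then $q_{ij}=\kappa\ell_j$ throughout. A term with $g_{ij}=w_i$ is at most $\kappa\ell_jg_{ij}$, and these terms sum to at most the right side of (5).

If $\mu\ge m$, there are no other terms. Indeed, any $g_{ij}<w_i$ could be increased without lowering the objective, contrary to the tie-breaking rule. If $\mu<m$, a term with $g_{ij}<w_i$ has $\lambda_i\ge r_{ij}-\kappa\ell_j\ge r_{ij}/\mu$. Then $\pi_{ij}\ge r_{ij}$, so the term is nonpositive. □

#### A.3.5 PROOF OF THEOREM 3.4

Write $H=H_m$, $\sigma_i=\sigma_i(p)$, and $c=H+\min\{\hat\omega,\theta_m\}$. Let $x^*$ be as in Definition 2.2.

*Feasibility.* The solution $x^*$ packs every item of positive surplus fully within $T_i$, and $w_i'\le w_i$. By Lemma 2.1, $h_j\le H$ at all times. From
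$$1-z_j=\frac{H-h_j}{H+g_j}$$
we see that $z_j\le1$ and that $z_j$ is nondecreasing in both $g_j$ and $h_j$. So all packed amounts are nonnegative and capacities are respected.

Also $\partial z_j/\partial g_j=(H-h_j)/(H+g_j)^2\le1/H$, so $a_i\le\sum_jg_{ij}/H\le w_i$. Lemma 3.3 gives $g_j\le\theta_m$, and $g_{ij}\le w_i$ gives $g_j\le\hat\omega$. Hence
$$H\le H+g_j\le c. \tag{6}$$
Let $h_{ij}$ be the water-filling increments. Step 3 packs $b_i=\sum_jh_{ij}/(H+g_j)$, which is zero if $\sigma_i=0$. If $\sigma_i>0$, then (6) gives $w_i'/c\le b_i\le w_i'/H$, and so
$$\frac{w_i}c\le\frac{Ha_i+w_i'}{c}\le a_i+b_i\le\max\Big\{a_i,\frac{w_i}H\Big\}\le w_i. \tag{7}$$
Thus no item is overused.

*Profit.* Both the algorithm and $x^*$ use only pairs with $v_{ij}=\sigma_i+p_j$. By (2), (6) and (7),
$$c\cdot\mathrm{ALG}\ge\sum_i\sigma_iw_i+\sum_jp_jg_j+\sum_jp_jh_j,\qquad \mathrm{OPT}=\sum_i\sigma_iw_i+\sum_{i,j}p_jx^*_{ij}.$$
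We split the last sum by type of item.

- Critical items contribute at most $\sum_jp_jg_j$, by Lemma 3.3.
- A noncritical item with $\sigma_i>0$ is water-filled in full over $T_i$, where $p_j$ is constant. So $\sum_jp_jx^*_{ij}=\sum_jp_jh_{ij}$. These items contribute at most $\sum_jp_jh_j$.
- A noncritical item with $\sigma_i=0$ has $p_j=v_{ij}=0$ on $T_i$ and contributes nothing.

Therefore $c\cdot\mathrm{ALG}\ge\mathrm{OPT}$. Optimality for $\hat\omega\le1$ is Theorem 3.1. □

#### A.3.6 PROOF OF THEOREM 4.1

*Upper bound.* Let $p\in[\ell,u]$ be critical, with solution $x^*$. Then $\sigma_i(u)\le\sigma_i(p)$, and $r_{ij}\le u_j\le\rho\ell_j$ for all $j\in N_i$. If $x^*_{ij}>0$, then
$$r_{ij}=p_j+\sigma_i(p)-\sigma_i(u)\ge\ell_j.$$
So $x^*$ is supported on the sets $S_i$. It also packs in full each item with $\sigma_i(u)>0$. Lemmas 2.1 and 3.3 therefore apply, and give $g_j+h_j\le1+\ln(\rho/\kappa)+H_m=c$. Moreover, $\sum_j(g_{ij}+h_{ij})\le\mu w_i\le cw_i$, so the output is feasible.

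When $\sigma_i(u)>0$, we have $\sum_j(g_{ij}+h_{ij})\ge w_i$. Since $r_{ij}\ge0$ on $S_i$,
$$c\cdot\mathrm{ALG}\ge\sum_i\sigma_i(u)w_i+\sum_{i,j}r_{ij}g_{ij}\ge\sum_i\sigma_i(u)w_i+\sum_{i,j}r_{ij}x^*_{ij}=\mathrm{OPT}.$$

*Lower bound.* Predict $\ell=\mathbf 1$ and $u=\rho\mathbf 1$, and run a ramp from 1 to $\rho$. After level $t$, the vector $t\mathbf 1$ is an optimal dual, so $\Pi\ge t$. By (4), the ramp ends with $Z\ge1+\ln\rho$.

Now squeeze all knapsacks with $P=\rho$. In each round, we can pack the squeeze items and fill the other knapsacks at value $\rho$. This packing satisfies complementary slackness with $\rho\mathbf 1$, so the prediction stays correct. By (3), $c\ge H_m+1+\ln\rho$. □

#### A.3.7 PROOF OF THEOREM 4.2

Run TA-$\mu$ with $\mu=2$, $S_i=N_i$, $r_{ij}=v_{ij}$, $\ell_j=L$, and $\rho=U/L$. Divide its output by $2+\ln(U/L)$. By Lemma 3.3, the result is feasible and $(2+\ln(U/L))$-competitive. In parallel run IPA-m, stopping it permanently if it would violate a capacity. This never happens under a correct prediction. Averaging the two outputs with weights $1-\gamma$ and $\gamma$ proves the upper bound.

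For the converse, let $C=(H_m+1)/\gamma$, let $R$ be the robustness, and scale by $C$. Put $M=\ln(U/L)$ and $P=U/M^m$, so that $P\ge L$ for large $U/L$. Predict $P\mathbf 1$ and ramp from $L$ to $P$.

Robustness gives $\Pi\ge(C/R)t$ at every level, and consistency gives $\Pi\ge P$ at the last. So $Z\ge1+(C/R)\ln(P/L)$. Squeezing as in A.3.6 and dividing (3) by $C$ gives
$$1\ge\gamma+\frac{\ln(P/L)}R-\frac{mH_m}M.$$
Since $\ln(P/L)=(1-o(1))\ln(U/L)$ and $M\to\infty$, the claim follows. □

#### A.3.8 PROOF OF THEOREM 5.1

The instances of A.3.6 use optimal duals, so one resource already forces $c\ge2+\ln\rho$. For $m\ge2$ we have $H_m+\ln H_m\le H_{m-1}+\ln H_{m-1}+1$. It therefore suffices to prove
$$c\ge H_{m-1}+\ln H_{m-1}+\ln\rho-8. \tag{8}$$
We may assume $H_{m-1}\ge6$, since otherwise (8) is weaker than $c\ge2+\ln\rho$.

**States.** Number the resources $0,\dots,m-1$. Predict $\ell=(1,0,\dots,0)$ and $u=\rho\ell$. An *offer* $q$ on resource $j\ge1$ is a one-option item of value $q$ that consumes one unit of $j$ and $q$ units of resource 0.

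Let $Y$ be the sum, over $j\ge1$, of the highest offer made on $j$. Let $\Pi$ be the algorithm's total scaled profit. If $Y\ge1$, the offers can fill resource 0. Then $\mathrm{OPT}=1$ and $\ell$ is an optimal dual, so $\Pi\ge1$.

The adversary maintains a live set $A\subseteq\{1,\dots,m-1\}$ of size $k$, whose members all have the same highest offer $s/k$. Define
$$\nu=\frac{1-Y}s,\qquad D=\frac{Y-\Pi}s,\qquad\Gamma=Z(A)+H_k+D.$$
Thus $\nu$ measures the value still to be offered, and $D$ measures the algorithm's shortfall. Buying a scaled amount $y$ of the current offers raises $Z(A)$ by $y/k$ and lowers $D$ by $y/k$. *The algorithm's purchases therefore do not change $\Gamma$.*

**Moves.** The adversary has three moves. All quantities in the formulas are taken before the move.

- *Raise.* Replace $s$ by $s'=s(\nu+1)/\nu$, and offer $s'/k$ on every live resource. Then $Y$ grows by $s/\nu$, so $\nu$ falls by 1. Before purchases, $D$ becomes $(\nu D+1)/(\nu+1)$. So $\Gamma$ changes by $(1-D)/(\nu+1)$.
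- *Drop.* Keep only the $k/\tau$ most loaded live resources. This divides $s$ by $\tau$ and multiplies $\nu$ and $D$ by $\tau$. As $H_k$ falls by at most $\ln\tau$, the change in $\Gamma$ is at least $(\tau-1)D-\ln\tau$.
- *Step* (for $k\ge2$). Retire a least loaded live resource, and offer $s/(k-1)$ on the others. Then $s$ is unchanged and $Y$ grows by $s/k$. Both $\nu$ and $H_k$ fall by $1/k$, and before purchases $D$ grows by $1/k$. So $\Gamma$ does not decrease.

Call a state *terminal* if $-\frac12<\nu\le0$ and $s\le1$. Suppose $\nu>0$ and $H_k\ge\nu+1$. Then $s\le Y<1$, and Steps preserve both $s$ and $H_k-\nu$. So Steps alone reach a terminal state without decreasing $\Gamma$.

**Claim.** *From a state with $\nu=\nu_0\ge\frac12$ and $H_k\ge12\nu_0$, the adversary can reach a terminal state while changing $\Gamma$ by at least $\ln\nu_0-6$.*

We use induction on $k$. If $\nu_0<2$, use Steps only. Otherwise, Raise as long as $\nu\ge2$ and $D\le4\nu/\nu_0$. Let $\nu_1\ge1$ be the value of $\nu$ when this stops. Each Raise gains at least $\frac1{\nu+1}-\frac4{\nu_0}$, so the total gain is at least
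$$\ln\frac{\nu_0+2}{\nu_1+2}-\frac{4(\nu_0-\nu_1)}{\nu_0}\ \ge\ \ln\frac{\nu_0}{3\nu_1}-4+\frac{4\nu_1}{\nu_0}. \tag{9}$$

**I.** If $\nu_1<2$, this is at least $\ln\nu_0-\ln6-4\ge\ln\nu_0-6$. Finish with Steps.

**II.** If $\nu_1\ge2$, then $D>4\nu_1/\nu_0$. Drop to $\lfloor k\nu_1/(2\nu_0)\rfloor$ resources. This number is positive because $k\ge H_k\ge12\nu_0$. Hence $2\nu_0/\nu_1\le\tau\le4\nu_0/\nu_1$, and the new value of $\nu$ lies in $[2\nu_0,4\nu_0]$. The Drop gains at least
$$8-\frac{4\nu_1}{\nu_0}-\ln\frac{4\nu_0}{\nu_1}.$$
Together with (9), the gain is at least $4-\ln12>\ln4$.

Now Step until $\nu$ first reaches a value $\nu_2\le\nu_0/2$. Then $\nu_2\ge\nu_0/2-\frac12\ge\nu_0/4\ge\frac12$. Over the Drop and these Steps, $H_k$ falls by at most $\ln(2\nu_0)+4\nu_0\le6\nu_0$. It therefore stays at least $6\nu_0\ge12\nu_2$, and in particular all the Steps are legal. By induction the adversary gains a further $\ln(\nu_0/4)-6$. This proves the claim.

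**Applying the claim.** Start with $k=m-1$ and $\nu_0=H_{m-1}/12$. Set $s=1/(\nu_0+1)$ and offer $s/k$ on every live resource. Then $\nu=\nu_0$ and $\Gamma=H_{m-1}+1$.

In the terminal state $Y\ge1$, so $\Pi\ge1$. Since $s\le1$,
$$D=\frac{1-\Pi}{s}-\nu\le1-\Pi+\frac12.$$
Consequently,
$$Z(A)+H_k+1-\Pi\ \ge\ \Gamma-\tfrac12\ \ge\ H_{m-1}+\ln\frac{H_{m-1}}{12}-\frac{11}2\ \ge\ H_{m-1}+\ln H_{m-1}-8. \tag{10}$$

**Ramp.** If $\rho>1$, continue through geometric levels $t\in(1,\rho]$. At level $t$, release for each live $j$ an item of value $t/k$ that consumes one unit of $j$ and $1/k$ of resource 0. After this level, $t\ell$ is an optimal dual and $\mathrm{OPT}=t$, so $\Pi\ge t$. Purchases leave $Z(A)-\Pi/t$ unchanged, so (4) applies with $\alpha=1$. By (10) and $\Pi\ge\rho$, we end with $Z(A)+H_k$ at least the right side of (8). For $\rho=1$, this follows directly from (10).

**Squeeze.** Finally, squeeze $A$ with $P=\rho$. Each squeeze item has one option per live resource, consuming one unit of that resource and nothing else. After any round, the input could end with an item of value $\rho$ that consumes all of resource 0 and nothing else. This item and the squeeze items fit together, and their value equals the dual objective at $\rho\ell$. The prediction is then correct.

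All items that use resource 0 give the algorithm real profit at most $\rho$ in total. So the bound $mPM^{t-1}$ on the profit from other items still holds, and (3) yields (8). □

#### A.3.9 PROOF OF THEOREM 5.2

Let $x^*$ be optimal, padded with null options so that $\sum_ox^*_{io}=1$. By complementary slackness, every option it uses has $v_{io}=\sigma_i(p)+p\cdot a_{io}$. Since $\sigma_i(u)\le\sigma_i(p)$, these options satisfy $p\cdot a_{io}\le r_{io}\le u\cdot a_{io}$, and none is discarded.

Put $V^*=\sum_{i,o}r_{io}x^*_{io}$. Every resource with $p_j>0$ is full under $x^*$, so
$$\|p\|_1\le V^*\le\|u\|_1,\qquad\mathrm{OPT}=\sum_i\sigma_i(u)+V^*.$$
Let $V$, $z$, and $W$ denote final values. Since $\sum_oy_{io}\ge1$, we have $c\cdot\mathrm{ALG}\ge\sum_i\sigma_i(u)+V$. Since $\sum_oy_{io}\le2\le c$, the item constraints hold. It remains to prove $z_j\le c$ and $V\ge V^*$.

*The potential.* Step 3 maximizes a concave function over a polytope. So there is a supergradient $G_i$ at $y_i$ such that $y_i$ maximizes $\langle G_i,\cdot\rangle$ over that polytope. It has the form
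$$G_{io}=\lambda_ir_{io}-\sum_j\phi\big(z_j^{(i)}\big)a_{ioj}.$$
Here $z^{(i)}$ is the load after item $i$, and $\lambda_i\in[0,1]$. If the final $V$ is below $\rho$, then every $\lambda_i=1$.

By concavity, item $i$ changes the potential by at least $\langle G_i,y_i\rangle$. This is at least $t\langle G_i,x_i^*\rangle$ for both $t=1$ and $t=2$. Let $Q=\sum_j\phi(z_j)$. Summing over items, and using the monotonicity of $\phi$ and the feasibility of $x^*$, we get
$$W\ge-Q, \tag{11}$$
$$V<\rho\ \Longrightarrow\ V-\sum_j\Phi(z_j)\ge t(V^*-Q)\quad\text{for }t\in\{1,2\}. \tag{12}$$
Since $(1+\beta)\phi(0)=\beta/(2m)$, integration gives
$$\Phi(z)-\phi(z)=\beta\min\{\phi(z),\tfrac12\}-\frac\beta{2m}+\frac{3\rho}2(z-\zeta_2)^+ .$$
Summing over resources,
$$\sum_j\Phi(z_j)-Q\ \ge\ \beta\min\{Q,\tfrac12\}-\frac\beta2+\frac{3\rho}2\sum_j(z_j-\zeta_2)^+. \tag{13}$$

*Feasibility.* By (11), the left side of (13) is at most $\rho$. As $\beta\le1\le\rho$, it follows that $z_j\le\zeta_2+1$. We have $(1+\beta)\ln m\le H_m+1$ and $(1+\beta)\ln(H_m+1)\le\ln(2H_m)+1$. Thus
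$$z_j\le H_m+\ln H_m+\ln\rho+3+\ln6\le c.$$

*Profit.* If $\ell=0$, then $u=0$ and $V\ge0=V^*$. Otherwise $1\le V^*\le\rho$, and there are three cases.

**I.** If $V\ge\rho$, then $V\ge V^*$.

**II.** If $V<\rho$ and $Q\le\frac12$, then (12) with $t=2$ gives $V\ge2V^*-1\ge V^*$.

**III.** If $V<\rho$ and $Q>\frac12$, then (13) gives $\sum_j\Phi(z_j)\ge Q$. Now (12) with $t=1$ gives $V\ge V^*$. □
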